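# THE PRICE OF BOUNDING THE $L_1$ NORM OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the expected $L_1$ error of the kernel estimate on the real line, with nonrandom kernels that may depend upon $n$ and upon the density. We ask how much is lost by the customary requirement $\int|K_n|\le M$. If the best unrestricted kernels have error $O(n^{-\gamma})$, $0<\gamma<1/2$, then suitable nonnegative kernels have error

$$O\left(\left(\frac{\log\log n}{\log n}\right)^{\gamma/(1-2\gamma)}\right),$$

and examples show that the exponent cannot be improved for any finite $M$. For $M>1$, the requirement costs only a factor $n^{o(1)}$ if the unrestricted error is $o(\sqrt{\log n/n})$, and here $o$ cannot be replaced by $O$. These upper bounds assume nothing about the density beyond the stated rates.

KEY WORDS AND PHRASES. Density estimation, $L_1$ error, optimal kernel, superkernel, almost periods, lacunary series.

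AMS SUBJECT CLASSIFICATIONS. 62G07, 42A55, 60E15.

## 1. Introduction.

Let $X_1,\dots,X_n$ be iid with density $f$ on the real line. A **kernel** is a real integrable function $K$ with $\int K=1$. We write

$$f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad J_n(K)=\mathbf E\int|f_n-f|.$$

Kernels may depend upon $n$ and $f$, but never upon the data. For $M\ge1$, define

$$R_n(M)=\inf\Big\{J_n(K):\int|K|\le M\Big\},\qquad R_n=\inf_KJ_n(K).$$

Thus $R_n(1)$ is the least error possible with a nonnegative kernel. Devroye (1989) proved that for every density,

$$R_n\ge 1/\sqrt{528n}.\tag{1}$$

The $L_2$ counterpart of $R_n$ was computed by Watson and Leadbetter (1963), and Davis (1977) compared it with the error of the kernel $\sin(x)/\pi x$. In $L_1$, Devroye (1988) obtained lower bounds depending upon $f$ for what he called regular sequences of kernels. The first condition in that definition is $\sup_n\int|K_n|<\infty$. It holds for every standard kernel estimate $K_n(x)=L(x/h)/h$, since rescaling does not change $\int|L|$. He left aside the question of whether one kernel $L$ is nearly optimal for all densities. He later showed that superkernels are asymptotically as good as any other fixed kernel on a class of analytic densities (Devroye, 1992).

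We ask whether the condition on $\int|K_n|$ is as mild as it looks: **how much larger than $R_n$ can $R_n(M)$ be?** We know of no earlier work on this question. It turns out that the condition can reduce a polynomial rate to a logarithmic one. On the other hand, a logarithmic rate always survives, and we determine its exponent. We also find the rate at which the loss sets in.

Several tools come from harmonic analysis. Lemma 4 is a version on the line of an argument of Bourgain (1987). Lemma 5 adapts the sampling method of Croot and Sisask (2010). Lemma 7 uses the duality argument behind the lemma of Chang (2002). Exponential lower bounds of a similar flavor are known for the uniform approximation property of $L_1$ (Figiel, Johnson and Schechtman, 1988). The step that links these tools to density estimation is Lemma 3. Together with Lemma 2, it shows that a density which some kernel estimates well is close to a sum of two structured functions. One has its spectrum in few unit intervals, and the other is a convolution with small factors.

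## 2. The main results.

THEOREM 1. *Let $0<\gamma<1/2$ and $\beta=\gamma/(1-2\gamma)$.*

*(i) For every density with $R_n=O(n^{-\gamma})$,*

$$R_n(1)=O\left(\left(\frac{\log\log n}{\log n}\right)^{\beta}\right).$$

*(ii) There exist a square integrable density with all moments finite and a constant $c>0$ such that $R_n=O(n^{-\gamma})$, while for all $M\ge1$ and $n\ge2$,*

$$R_n(M)\ge\frac{c}{(M^2\log n)^{\beta}\,\log^{2\beta+1}(2+M^2\log n)}.$$

*If $\gamma>1/4$, the density can be taken bounded and continuous, and the last factor in the denominator can be omitted.*

The second theorem holds for all sample sizes. We call $\kappa\in(0,1]$ **admissible** for $f$ if $f\ge\kappa$ on a set of measure at least $\kappa$ that lies in an interval of length one. Every density has an admissible $\kappa$.

THEOREM 2. *Let $f$ be any density, let $\kappa$ be admissible, and let $M>1$. There is a constant $C=C(\kappa,M)$ such that for all $n,m\ge1$,*

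$$R_m(M)\le C\sqrt n\,R_n^2+e^{CnR_n^2}\min\left(R_m,\ \sqrt{\frac{1+\int x^2f}{m}}\right).$$

*In particular, after enlarging $C$,*

$$R_n\le R_n(M)\le R_n\,e^{CnR_n^2}.\tag{2}$$

THEOREM 3. *(i) Let $M>1$. If $R_n=o(\sqrt{\log n/n})$, then $R_n(M)=n^{-1/2+o(1)}$. If $R_n=O(\sqrt{\log n/n})$, then $R_n(M)=O(n^{-c})$ for some $c=c(f,M)>0$.*

*(ii) There exist a bounded continuous density and $c>0$ such that $R_n=O(\sqrt{\log n/n})$, while $R_n(M)\ge c\,n^{-1/2+c/M^2}$ for all $n$ and all $M\ge1$.*

*(iii) For every sequence $\omega_n\to\infty$, there is a bounded continuous density such that $R_n=O(\sqrt{\omega_n\log n/n})$, while $R_n(M)\ge n^{-o(1)}$ for every fixed $M$.*

The last theorem shows that the first term in the bound of Theorem 2 has the correct order.

THEOREM 4. *There are absolute constants $c,C>0$ with the following property. Given $n,m\ge2$, $M\ge1$ and $n^{-1/2}\le u\le n^{-1/4}$, there is a density, depending upon these numbers, for which $c$ is admissible, $\int x^2f\le C$, and*

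$$R_n\le Cu,\qquad R_m(M)\ge c\sqrt n\,u^2-CMu.$$

## 3. Discussion of the theorems.

**No universally nearly optimal kernel.** Take $\gamma=2/5$ in Theorem 1. We obtain a bounded continuous density for which the best kernels have error $O(n^{-2/5})$, while every regular sequence has error at least a constant times $1/\log^2n$. This covers all standard kernel estimates, with any integrable kernel and any nonrandom smoothing factors. Conversely, whenever $R_n=O(n^{-2/5})$, nonnegative kernels achieve $O((\log\log n/\log n)^2)$. □

**The characteristic function bound.** Let $\Phi(u)$ be the measure of the set on which the characteristic function of $f$ has modulus at least $u$. When $\int\sqrt f<\infty$, the lower bound of Devroye (1988) is of the order of

$$\inf_{0\le u\le1}\max\big(u,\sqrt{\Phi(2u)/n}\big).$$

If $f$ is square integrable, then $\Phi(u)=O(u^{-2})$, so this is $O(n^{-1/4})$. For the densities of Theorem 1(ii), that bound is therefore polynomial, although no regular sequence converges faster than logarithmically. □

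**Norms that grow with $n$.** Suppose that $R_n=O(n^{-\gamma})$. By Lemma 2 below, a kernel with $J_l(K)\le2R_l$ has $\int|K|=O(l^{1/2-\gamma})$. Also $J_n(K)\le J_l(K)$ for $l\le n$, since $f_n$ is the average of the estimates based upon subsamples of size $l$. Taking $l\le n$ as large as the norm bound allows gives

$$R_n(M)\le C(n^{-\gamma}+M^{-2\beta}).$$

By Theorem 1(ii), the worst rate for $M=n^a$, $0<a\le1/2-\gamma$, is thus $n^{-2\beta a+o(1)}$. For the densities of that theorem, the rate $n^{-\gamma}$ requires kernels of norm $n^{1/2-\gamma-o(1)}$. □

**The barrier $n^{-1/4}$.** Fix $M>1$, $\kappa$ and a bound on the second moment. If $R_n\le\eta n^{-1/4}$ at one sample size, with $\eta$ small, then Theorem 2 makes $R_m(M)$ small for some $m=e^{O(\sqrt n)}$. Theorem 4 with $u=n^{-1/4}$ shows that this fails when $\eta$ is a large constant: for large $n$, the error $R_m(M)$ can stay above a constant at any $m$ named in advance. The example has a narrow spike of small mass, and a kernel of large norm uses the observations in the spike to reproduce a stored copy of the rest of the density. □

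**What is not settled.** The two parts of Theorem 1 differ by a power of $\log\log n$, and we do not know whether such a factor is needed. Our upper bounds concern the norm condition only. We do not claim that the kernels constructed satisfy the other regularity conditions of Devroye (1988). □

## 4. Some technical lemmas.

The letters $c,C$ denote positive constants that may change from line to line. In this section they depend upon $\kappa$ at most, except in Lemma 4. We write $\hat g(t)=\int e^{itx}g(x)dx$, $\tau_\theta g(x)=g(x-\theta)$, and

$$\|g\|_W=\sum_{j\in\mathbb Z}\Big(\int_j^{j+1}|g|^2\Big)^{1/2}.$$

This norm is invariant under integer shifts. We have $\|g\|_1\le\|g\|_W$ and $\|g*h\|_W\le2\|g\|_W\|h\|_1$. The Cauchy–Schwarz inequality and Parseval's identity give the Carlson type inequality

$$\|g\|_W\le C\big(\|\hat g\|_2+\|\hat g'\|_2\big).\tag{3}$$

If $0<\|g\|_W<\infty$, let $I$ be a random integer with $\mathbf P(I=j)=\|g1_{[j,j+1)}\|_2/\|g\|_W$. Normalizing the pieces of $g$, we can write

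$$g=\mathbf E\,\tau_Ig^{(I)},\qquad\operatorname{supp}g^{(j)}\subset[0,1],\qquad\|g^{(j)}\|_2=\|g\|_W.\tag{4}$$

The function $b_g=(\mathbf E|\hat g^{(I)}|^2)^{1/2}$ satisfies $|\hat g|\le b_g$ and $\int b_g^2=2\pi\|g\|_W^2$.

The variation of the estimate is measured by

$$Q_n(g)=\frac1n\mathbf E\int\Big(\sum_{i=1}^ng(x-X_i)^2\Big)^{1/2}dx,\qquad q_n=Q_n(1_{[0,1]}).$$

The norm $Q_n$ is translation invariant, increasing in $|g|$, and bounded by $\|g\|_1$. Hence

$$Q_n(g*h)\le\|h\|_1Q_n(g),\qquad Q_n(g)\le q_n\sum_j\sup_{[j,j+1]}|g|.\tag{5}$$

By Jensen's inequality, $Q_n(g)\le n^{-1/2}\int\sqrt{g^2*f}$. The Cauchy–Schwarz inequality with weight $1+x^2$ then gives

$$Q_n(g)\le\frac C{\sqrt n}\Big(\int(1+x^2)g^2\int(1+x^2)f\Big)^{1/2}.\tag{6}$$

LEMMA 1. *For every kernel $K$,*

$$\|f-K*f\|_1\le J_n(K)\le\|f-K*f\|_1+2Q_n(K),\qquad Q_n(K)\le CJ_n(K).$$

*Furthermore, $q_n\le CR_n$.*

PROOF. The first two inequalities follow from Jensen's inequality and symmetrization. For independent centered $Y_i$, symmetrization and Khintchine's inequality (Szarek, 1976) give $\mathbf E(\sum Y_i^2)^{1/2}\le\sqrt8\,\mathbf E|\sum Y_i|$. With $Y_i=K(x-X_i)-K*f(x)$, this yields

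$$Q_n(K)\le\sqrt8\,\mathbf E\|f_n-K*f\|_1+\frac{\|K*f\|_1}{\sqrt n}\le2\sqrt8\,J_n(K)+\frac{1+J_n(K)}{\sqrt n}.$$

By (1), this is at most $CJ_n(K)$. Next, by (5),

$$Q_n(f)\le Q_n(K*f)+\|f-K*f\|_1\le CJ_n(K).$$

Since $f*1_{[-1,1]}\ge\kappa^2$ on an interval of length one, $\kappa^2q_n\le2Q_n(f)$. Take the infimum over $K$. □

The truncation in the next proof is familiar from the theory of sums of independent random variables (see Johnson and Schechtman, 1989).

LEMMA 2. *For every kernel $K$ there is a real function $K^*$ with $|K^*|\le|K|$,*

$$\|K^*\|_W\le C\sqrt n\,J_n(K),\qquad\|K-K^*\|_1\le CJ_n(K).$$

*Consequently, $\|f-K^**f\|_1\le CJ_n(K)$ and $\|K\|_1\le C\sqrt n\,J_n(K)$.*

PROOF. Let $Z,Z_1,\dots,Z_n$ be iid and nonnegative, with $g=\mathbf E(\sum Z_i^2)^{1/2}<\infty$. We claim that

$$n\mathbf EZ1_{Z>4g}\le\tfrac43g,\qquad n\mathbf EZ^21_{Z\le4g}\le128g^2.\tag{7}$$

By Markov's inequality, $\mathbf P(\max Z_i\le4g)\ge3/4$. Summing over the disjoint events on which exactly one $Z_i$ exceeds $4g$ gives the first bound. For the second, let $Y=\sum Z_i^21_{Z_i\le4g}$ and $\mu=\mathbf EY$. The variance of $Y$ is at most $16g^2\mu$. If $\mu>128g^2$, Chebyshev's inequality gives $\mathbf P(Y\ge\mu/2)\ge1/2$. Then $g\ge\frac12\sqrt{\mu/2}>4g$, which is impossible.

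Apply (7) to $Z_i=|K(x-X_i)|$, and write $G(x)$ for the corresponding $g$. By Lemma 1, $\int G=nQ_n(K)\le CnJ_n(K)$. Let $A$ be the set in the definition of admissibility, and put

$$H_x(z)=K(z)\,1_{|K(z)|\le4G(x)}\,1_A(x-z),\qquad K^*=\frac1{|A|}\int H_x\,dx.$$

Clearly $|K^*|\le|K|$. Since $f\ge\kappa$ on $A$, (7) gives

$$\|K-K^*\|_1=\frac1{|A|}\int\!\!\int_A|K(x-y)|1_{|K(x-y)|>4G(x)}\,dy\,dx\le\frac4{3\kappa^2n}\int G.$$

It also gives $\|H_x\|_2^2\le128G(x)^2/(\kappa n)$. As $H_x$ vanishes outside an interval of length one, $\|H_x\|_W\le2\|H_x\|_2$. Therefore $\|K^*\|_W\le Cn^{-1/2}\int G$. □

LEMMA 3. *Let $K$ be a real function with $\|K\|_W^2\le N$, where $N\ge1$, and put $r=f-K*f$. There exist a symmetric set $\Lambda\ni0$ of at most $CN$ integers and a real function $L$ with $\|L\|_W\le C\sqrt N$ such that*

$$f=s+L*r+r,$$

*where $s\in L_1$ and $\hat s$ vanishes outside $\Lambda+[-2,2]$.*

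PROOF. We may assume that $K\ne0$. Use (4) for $K$, and write $b=b_K$. Both $\hat K^{(j)}$ and its derivative have squared $L_2$ norm at most $2\pi N$. On an interval of length one, $\sup|h|^2\le\int(2|h|^2+|h'|^2)$. Hence

$$\sum_{j\in\mathbb Z}\ \sup_{|t-j|\le1/2}b(t)^2\le6\pi N.$$

Let $\Lambda$ consist of $0$ and all $j$ for which the supremum exceeds $1/4$. It has at most $CN$ elements, and it is symmetric because $b$ is even. Put

$$\chi(t)=\min\big(1,(\operatorname{dist}(t,\Lambda)-1)_+\big).$$

Then $\chi$ is even, $|\chi'|\le1$, and $b\le1/2$ on the support of $\chi$.

For $l\ge1$, define $L_l$ by $\hat L_l=\chi\hat K^l$. If $I_1,\dots,I_l$ are independent copies of $I$, then

$$\hat L_l(t)=\mathbf E\big\{e^{it(I_1+\dots+I_l)}h(t)\big\},\qquad h=\chi\prod_{i=1}^l\hat K^{(I_i)}.$$

By independence and $b\le1/2$, we have $\mathbf E\|h\|_2^2\le4^{1-l}2\pi N$. The same bound holds for each of the $l+1$ terms given by the product rule for $h'$. The exponential factor is an integer shift, so (3) gives

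$$\|L_l\|_W\le C(l+2)2^{-l}\sqrt N.$$

Thus $L=\sum_{l\ge1}L_l$ has $\|L\|_W\le C\sqrt N$. Outside $\Lambda+[-2,2]$ we have $\chi=1$ and $|\hat K|\le1/2$, so that $(1+\hat L)(1-\hat K)=1$. Take $s=f-r-L*r$. □

LEMMA 4. *Let $M>1$, and let $\Lambda\ni0$ be a symmetric set of $\lambda$ integers. There is a kernel $H$ with $\|H\|_1\le M$, $\hat H=1$ on $\Lambda+[-2,2]$, and $|H(x)|\le e^{C\lambda}/(1+x^2)$, where $C=C(M)$.*

PROOF. Let $E_j$ be the $j$-fold sumset of $E_1=\Lambda+[-2,2]$. Choose an integer $d\ge2$ with $M^{2(d-1)}\ge2ed(d+1)$. For $j\le d\lambda$, the set $E_j$ is a union of at most $\binom{j+\lambda}\lambda\le(e(d+1))^\lambda$ intervals of length $4j$. Therefore

$$\frac{|E_{d\lambda}|}{|E_1|}\le d\lambda\,(e(d+1))^\lambda\le(2ed(d+1))^\lambda\le M^{2(d\lambda-1)}.$$

It follows that $|E_{j+1}|\le M^2|E_j|$ for some $1\le j<d\lambda$.

Let $u_j$ be the inverse Fourier transform of $1_{E_j}$, and put $H=2\pi u_ju_{j+1}/|E_j|$. Then $\hat H=1_{E_j}*1_{E_{j+1}}/|E_j|$, which equals one on $E_1$. By the Cauchy–Schwarz inequality, $\|H\|_1\le(|E_{j+1}|/|E_j|)^{1/2}\le M$. Finally, $E_j$ and $E_{j+1}$ have at most $e^{C\lambda}$ components and measure at most $e^{C\lambda}$. Hence $|u_j|$ and $|u_{j+1}|$ are bounded by $e^{C\lambda}/(1+|x|)$. □

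LEMMA 5. *Let $N,B\ge1$ and $\epsilon>0$. Let $L$ and $g$ be real functions with $\|L\|_W^2\le N$, $\|g\|_1\le\epsilon$ and $\|g\|_W\le B\epsilon$. There is a set $T\subset[0,1]$ of measure at least $(2BN)^{-CN}$ such that*

$$\|(\tau_\theta-\tau_{\theta'})(L*g)\|_1\le C\epsilon\qquad(\theta,\theta'\in T).$$

PROOF. Put $B_1=B\sqrt N$. Delete from $g$ every piece $g1_{[j,j+1)}$ whose $L_2$ norm exceeds $B_1$ times its $L_1$ norm. The deleted pieces have total $L_1$ norm at most $\epsilon/\sqrt N$, so $L*g$ changes by at most $\epsilon$ in $L_1$. Apart from the trivial case $L*g=0$, we may thus assume that

$$g=\epsilon_0\,\mathbf E\,\tau_U\rho_U.$$

Here $\epsilon_0\le\epsilon$, $U$ is a random integer, and each $\rho_j$ is supported on $[0,1]$, with $\|\rho_j\|_1=1$ and $\|\rho_j\|_2\le B_1$. Put $a=(\mathbf E|\hat\rho_U|^2)^{1/2}$ and $b=b_L$.

Use (4) for $L$, with $I$ independent of $U$. For $\theta,\theta'\in[0,1]$, the function $(\tau_\theta-\tau_{\theta'})(L^{(I)}*\rho_U)$ is supported on $[0,3]$. The Cauchy–Schwarz inequality and Parseval's identity give

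$$\|(\tau_\theta-\tau_{\theta'})(L*g)\|_1\le C\epsilon\,\big\|(e^{it\theta}-e^{it\theta'})\,ab\big\|_2.\tag{8}$$

We now estimate $ab$ by sampling. Let $\nu$ be the product of the law of $U$, Lebesgue measure, and counting measure on $\{-1,1\}$. Let $Z=(U,Y,\sigma)$ have density $p(j,y,\sigma)=(\sigma\rho_j(y))_+$ with respect to $\nu$. Then $\int p^2d\nu\le B_1^2$. For $z=(j,y,\sigma)$, define

$$\xi_z(t)=\frac{b(t)\,\overline{\hat\rho_j(t)}}{a(t)}\,\sigma e^{ity},$$

with the value zero where $a(t)=0$. Since $\mathbf E\{\sigma e^{itY}\mid U\}=\hat\rho_U(t)$, we have

$$\mathbf E\xi_Z=ab,\qquad\mathbf E\|\xi_Z\|_2^2\le\int b^2\le2\pi N.$$

Let $k=\lceil N\rceil$. For $\mathbf z=(z_1,\dots,z_k)$, let $\bar\xi_{\mathbf z}$ be the average of the $\xi_{z_i}$. Let $\mathcal G$ be the set of $\mathbf z$ with all $y_i\in[0,1]$ and $\|\bar\xi_{\mathbf z}-ab\|_2^2\le4\pi$. By Markov's inequality, $k$ independent copies of $Z$ fall in $\mathcal G$ with probability at least $1/2$. By the Cauchy–Schwarz inequality, $\nu^k(\mathcal G)\ge B_1^{-2k}/4$.

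Let $\mathcal G+\theta$ be obtained by adding $\theta$ to every $y_i$. For $\theta\in[0,1]$, these sets have equal $\nu^k$ measure, and they all lie in the set $\{\text{all }y_i\in[0,2]\}$, which has measure $4^k$. By Fubini's theorem, there is a $\mathbf z$ for which

$$T=\{\theta\in[0,1]:\mathbf z\in\mathcal G+\theta\}$$

has measure at least $(2B_1)^{-2k}/4$. Adding $\theta$ to the $y_i$ multiplies $\bar\xi$ by $e^{it\theta}$. Thus $\|\bar\xi_{\mathbf z}-e^{it\theta}ab\|_2^2\le4\pi$ for every $\theta\in T$. The triangle inequality and (8) finish the proof. □

## 5. Proofs of the upper bounds.

PROOF OF THEOREM 2. Choose $K$ with $J_n(K)\le2R_n$, and take $K^*$ from Lemma 2. Apply Lemma 3 to $K^*$ with $N=CnR_n^2$, which by (1) can be made at least one. We obtain

$$f=s+L*r+r,\qquad\|L*r+r\|_1\le C\sqrt N R_n\le C\sqrt nR_n^2.$$

The kernel $H$ of Lemma 4 satisfies $H*s=s$, so $\|f-H*f\|_1\le C(1+M)\sqrt nR_n^2$. By (5), $Q_m(H)\le e^{CN}q_m$. Lemma 1 now gives

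$$R_m(M)\le J_m(H)\le C\sqrt nR_n^2+2e^{CN}q_m.$$

Bound $q_m$ by Lemma 1 or by (6). In view of (1), constant factors can be absorbed in the exponential. Taking $m=n$ gives (2). □

PROOF OF THEOREM 3(i). The first statement follows from (1) and (2). Under the second hypothesis, Theorem 2 gives

$$R_m(M)\le Cn^{-1/2}\log n+n^Cm^{-1/3}\qquad(n\ge2).$$

Take for $n$ a small enough power of $m$. □

PROOF OF THEOREM 1(i). Here the constants may depend upon $f$ and $\gamma$. Fix $n\ge2$, and put $\epsilon=n^{-\gamma}$ and $N=Cn^{1-2\gamma}$. Lemma 2 at sample size $n$ provides $K_1$ with $\|K_1\|_W^2\le N$ such that $r=f-K_1*f$ has $\|r\|_1\le C\epsilon$. Lemma 3 gives $f=s+L*r+r$. We look for a large set of shifts that hardly change $f$.

Apply Lemma 2 again, at sample size $\lceil n^{1/(2\gamma)}\rceil$. This gives $K_2$ with $\|K_2\|_W\le n^C$ such that $r_2=f-K_2*f$ has $\|r_2\|_1\le Cn^{-1/2}$. The function $g=r-r_2=(K_2-K_1)*f$ satisfies $\|g\|_1\le C\epsilon$ and $\|g\|_W\le n^C$. Moreover, $\|L*r_2\|_1\le C\sqrt{N/n}\le C\epsilon$. Hence

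$$\|f-s-L*g\|_1\le C\epsilon.\tag{9}$$

Lemma 5 supplies $T_0\subset[0,1]$ with $|T_0|\ge e^{-CN\log n}$ and $\|(\tau_\theta-\tau_{\theta'})(L*g)\|_1\le C\epsilon$ for $\theta,\theta'\in T_0$.

It remains to deal with $s$. Put $\eta=n^{-2}$. Cut $[0,1]$ and the unit circle into at most $7/\eta$ pieces of length at most $\eta$. Classify the points of $T_0$ according to the pieces containing $\theta$ and $e^{ij\theta}$, $j\in\Lambda$. Since $\Lambda$ has at most $CN$ elements, the largest class $T$ still has measure at least $e^{-CN\log n}$. For $\delta\in T-T$, we have $|\delta|\le\eta$, and $|e^{it\delta}-1|\le4\eta$ on $\Lambda+[-3,3]$.

Define $V$ by $\hat V(t)=\min(1,(3-\operatorname{dist}(t,\Lambda))_+)$. Then $V*s=s$, and (3) gives $\|\tau_\delta V-V\|_1\le C\eta\sqrt N$. Since $\|s\|_1\le C\sqrt n$,

$$\|\tau_\delta s-s\|_1\le\|s\|_1\|\tau_\delta V-V\|_1\le C\eta n\le C\epsilon.$$

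Together with (9), this shows that $\|\tau_\delta f-f\|_1\le C\epsilon$ for all $\delta\in T-T$.

Consider the kernel $P=1_T*1_{-T}/|T|^2$. It is even, nonnegative, supported on $[-1,1]$ and bounded by $1/|T|$, and $\|f-P*f\|_1\le C\epsilon$. By Lemma 1 and (5), for every $m$,

$$R_m(1)\le J_m(P)\le C\epsilon+Cq_m/|T|\le Cn^{-\gamma}+C\exp\big(Cn^{1-2\gamma}\log n\big)\,m^{-\gamma}.$$

Take $n=\lfloor(c\log m/\log\log m)^{1/(1-2\gamma)}\rfloor$ with $c$ small. For large $m$, the second term is at most $Cm^{-\gamma/2}$, and the first is $O((\log\log m/\log m)^\beta)$. □

## 6. Can the upper bounds be improved?

Our examples are periodic functions multiplied by a smooth window. For $2\pi$-periodic functions, $\|\cdot\|_{(p)}$ and $\star$ denote the $L_p$ norm and convolution with respect to $dx/2\pi$ on one period. We write $\tilde F(j)=\int_0^{2\pi}e^{ijx}F(x)\,dx/2\pi$.

Fix real Schwartz functions $w$ and $v$ as follows. The function $w$ is a density with $\hat w=0$ outside $[-1/4,1/4]$. The transform $\hat v$ equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. The constants in the next two lemmas are absolute.

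LEMMA 6. *Let $F\ge1/4$ be periodic with mean one. Then $f=wF$ is a density with all moments finite, $\int x^2f\le C$, and an absolute constant is admissible for $f$. Furthermore:*

*(a) For every real trigonometric polynomial $k$ with mean one,*

$$R_n\le C\big(\|F-k\star F\|_{(1)}+\|k\|_{(2)}/\sqrt n\big).$$

*(b) If $K$ is a kernel with $\|K\|_1\le M$ and $J_n(K)=\epsilon$, there is a real periodic $k$ with*

$$\|k\|_{(1)}\le M,\qquad\|k\|_{(2)}\le C\sqrt n\,\epsilon,\qquad\|F-k\star F\|_{(1)}\le C\epsilon.$$

PROOF. We have $\hat f(t)=\sum_j\tilde F(j)\hat w(t-j)$, so $\hat f(j)=\tilde F(j)$ and $\int f=1$. The other preliminary claims follow from the rapid decay of $w$ and from $f\ge w/4$.

For (a), take $K=vk$. Comparing Fourier transforms shows that $\int K=1$ and $K*f=w\cdot(k\star F)$. Hence $\|f-K*f\|_1\le C\|F-k\star F\|_{(1)}$. Also $\int(1+x^2)K^2\le C\|k\|_{(2)}^2$. Apply Lemma 1 and (6).

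For (b), let $g^\circ(x)=2\pi\sum_jg(x+2\pi j)$. The Fourier coefficients of $g^\circ$ are the numbers $\hat g(j)$. We have $\|g^\circ\|_{(1)}\le\|g\|_1$ and $\|g^\circ\|_{(2)}\le C\|g\|_W$. Thus $f^\circ=F$, and we may take $k=(K^*)^\circ$ with $K^*$ from Lemma 2. □

Let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum a_j^2\le1$, and put

$$S(x)=\sum_{j\ge1}a_j\cos(5^jx),\qquad\Sigma(x)=\Big(\sum_{j>x}a_j^2\Big)^{1/2}.$$

The **quadratic model** is $G=(1+S+S^2)/(1+\frac12\sum a_j^2)$. When $\sum a_j\le1/2$, we also use the **linear model** $G=1+S$, which is continuous. In both cases $G\ge1/2$, $G$ has mean one, and all its Fourier coefficients are nonnegative.

We need the classical inequality for lacunary series (Zygmund, 1959, Chapter V; Rudin, 1960). If $h$ has its frequencies in $\{\pm5^j:j\ge1\}$, then

$$\|h\|_{(q)}\le C\sqrt q\,\|h\|_{(2)}\qquad(q\ge2).\tag{10}$$

The case $q=4$ shows that $G$ is square integrable over a period. With Hölder's inequality, it also gives $\|h\|_{(2)}\le C\|h\|_{(1)}$.

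LEMMA 7. *In either model, if $k$ is real, $\|k\|_{(1)}\le M$ and $\|k\|_{(2)}\le B$, where $M\ge1$, then*

$$\|G-k\star G\|_{(1)}\ge c\,\Sigma\big(CM^2\log(e+B)\big).$$

PROOF. Take $q=2\log(e+B)$. The dual of (10) and Hölder's inequality give

$$\Big(\sum_j|\tilde k(5^j)|^2\Big)^{1/2}\le C\sqrt q\,\|k\|_{(q/(q-1))}\le C\sqrt q\,M^{1-2/q}B^{2/q}\le CM\sqrt q.$$

So at most $CM^2\log(e+B)$ indices $j$ have $|\tilde k(5^j)|>1/2$.

Put $h=G-k\star G$. Since $S(x+\pi)=-S(x)$, the function $\frac12(h(x)-h(x+\pi))$ equals $S-k\star S$ times a number in $[2/3,1]$. Therefore

$$\|h\|_{(1)}\ge c\|S-k\star S\|_{(2)}\ge c\Big(\sum_ja_j^2|1-\tilde k(5^j)|^2\Big)^{1/2}.$$

Discard the exceptional indices, and use the monotonicity of the $a_j$. □

For $f=wG$, Lemmas 6(b) and 7 show that the error $\epsilon=J_n(K)$ of any kernel with $\|K\|_1\le M$ satisfies

$$\epsilon\ge c\,\Sigma\big(CM^2\log(e+\sqrt n\,\epsilon)\big).\tag{11}$$

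Either $\epsilon>1$, or we can insert $\epsilon\le1$ on the right. Hence

$$R_n(M)\ge c\,\Sigma(CM^2\log n)\qquad(n\ge2).\tag{12}$$

In the linear model, apply Lemma 6(a) to the polynomial with coefficients one at $0,\pm5,\dots,\pm5^N$ and zero elsewhere. This gives

$$R_n\le C\big(\Sigma(N)+\sqrt{N/n}\big)\qquad(N\ge1).\tag{13}$$

PROOF OF THEOREM 1(ii). Put $\alpha=\beta+1/2$ and $N=\lceil n^{1-2\gamma}\rceil$. Both $N^{-\beta}$ and $\sqrt{N/n}$ are of order $n^{-\gamma}$.

If $\gamma>1/4$, then $\alpha>1$, and we use the linear model with $a_j=cj^{-\alpha}$. Then $\Sigma(x)$ is of order $(1+x)^{-\beta}$, and (12) and (13) give the result.

For general $\gamma$, use the quadratic model with $a_j=c(j\log^2(j+1))^{-\alpha}$. Now $\Sigma(x)\ge c(1+x)^{-\beta}\log^{-2\alpha}(2+x)$, and (12) gives the lower bound.

For the upper bound, note that $\sum a_j^{1/\alpha}<\infty$. A nonzero integer has at most two ordered representations of the form $\pm5^i\pm5^j$. It follows that $\sum_j\tilde G(j)^{1/\alpha}<\infty$, so the $l$-th largest coefficient of $G$ is $O(l^{-\alpha})$. Let $k$ have coefficients one at zero and at the $N$ pairs of opposite frequencies carrying the largest coefficients, and zero elsewhere. Then $\|G-k\star G\|_{(2)}=O(N^{-\beta})$ and $\|k\|_{(2)}^2=2N+1$. By Lemma 6(a), $R_n=O(n^{-\gamma})$. □

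PROOF OF THEOREM 3(ii) AND (iii). Both examples use the linear model. For (ii), let $a_j=2^{-j-1}$. Taking $N$ of order $\log n$ in (13) gives $R_n=O(\sqrt{\log n/n})$. With $x=\sqrt n\,\epsilon$, inequality (11) implies

$$(e+x)^{1+CM^2}\ge c\sqrt n.$$

By (1), $e+x\le Cx$. Hence $x\ge c\,n^{c/M^2}$.

For (iii), we may assume that $\omega_n\ge1$. Put $N_n=\lceil\omega_n\log n\rceil$. Let $\ell(j)$ be the largest value of $\log n$ for which $N_n\le j$. Then $\ell$ is nondecreasing, $\ell(N_n)\ge\log n$, and $\ell(j)=o(j)$. Take $a_j=\frac14j^{-2}e^{-\ell(j)}$. Since $\Sigma(N_n)\le1/n$, (13) gives the upper bound. Since $\Sigma(x)\ge e^{-o(x)}$ as $x\to\infty$, (12) gives $R_n(M)\ge n^{-o(1)}$. □

PROOF OF THEOREM 4. Put $\rho=\sqrt n\,u^2\le1$. Use the quadratic model with $a_j=\rho/\sqrt D$ for $j\le D$ and $a_j=0$ otherwise, where the integer $D$ is chosen below. Then $G$ is a trigonometric polynomial, and $\|G-1\|_{(2)}\le C\rho$ by (10). Let $\mathcal F$ be a Fejér kernel whose coefficients are at least $1/2$ on the spectrum of $G$. Define

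$$F=\frac{G+u\mathcal F}{1+u},\qquad f=wF.$$

Then $F\ge1/4$ and $\|F-G\|_{(1)}\le2u$.

On the spectrum of $G$ we have $\tilde F\ge u/4$. Put $\tilde k=\tilde G/\tilde F$ there, and $\tilde k=0$ elsewhere. This $k$ is real with mean one, $k\star F=G$, and $\|k\|_{(2)}\le1+C\rho/u$. By Lemma 6(a),

$$R_n\le C\Big(u+\frac1{\sqrt n}+\frac\rho{u\sqrt n}\Big)\le Cu.$$

Now let $\|K\|_1\le M$ and $\epsilon=J_m(K)$. We may assume that $\epsilon\le1$, since the lower bound is trivial otherwise. Lemma 6(b) provides $k_1$ with $\|k_1\|_{(1)}\le M$, $\|k_1\|_{(2)}\le C\sqrt m$, and

$$\|G-k_1\star G\|_{(1)}\le C\epsilon+2(1+M)u.$$

Choose $D\ge C'M^2\log m$, with $C'$ a sufficiently large absolute constant. By Lemma 7, the left side is then at least $c\,\Sigma(D/2)\ge c\rho/\sqrt2$. Thus $\epsilon\ge c\rho-CMu$. □
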